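\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\Bcl}{B_{\mathrm{cl}}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf Contractivity LMIs for Lur'e Systems:\\ A Short Proof by the Second-Derivative Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shima, Davydov, and Bullo showed that a continuous-time Lur'e system with nonzero input matrix and full-row-rank output matrix contracts at a given rate, in one weighted Euclidean norm and for all nonlinearities with a given positive Lipschitz bound, exactly when a linear matrix inequality (LMI) is feasible. Their proof relies on the S-lemma. We give a short self-contained proof in which the LMI arises from the second-derivative test at a regularized worst-case increment. The output matrix need only be nonzero. The same argument covers discrete time, incrementally sector bounded nonlinearities, and monotone nonlinearities with symmetric Jacobian, provided that the input matrix and the product of the sector bound with the output matrix are nonzero.
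\end{abstract}

\section{INTRODUCTION}

A system is contracting when the distance between any two of its trajectories decays exponentially \cite{LS}. For a Lur'e system, that is, a linear system in feedback with a static nonlinearity, one wants a finite test of this property that is valid over a whole class of nonlinearities.

Sufficient tests in LMI form appear in \cite{DC,GATA}, and an exact test for cocoercive nonlinearities appears in \cite{DB}. Shima, Davydov, and Bullo \cite{SDB} gave exact tests, and equivalent LMIs for controller design, for the Lipschitz, sector bounded, and monotone classes. Sufficiency of these LMIs is a one-line computation. The difficulty is necessity, for which both \cite{SDB} and the recent treatment \cite[Lemma 2]{SB} invoke the S-lemma. The standard proofs of that lemma rest in turn on a convexity theorem, a semidefinite relaxation, or a theorem of the alternative \cite{PT}.

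\paragraph*{Contributions}
1) We prove the main theorem \cite[Theorem 1]{SDB} in full, with its rank assumption on the output matrix $C$ weakened to $C\neq0$. Necessity comes from one fact of calculus: \emph{a quadratic form that has a local minimum is positive semidefinite}. Minimizing the ratio of the dissipation to the slack in the Lipschitz constraint produces such a local minimum, and a vanishing penalty ensures that the minimizer exists. Appendix~\ref{app:main} is the entire proof, and it cites no result on pairs of quadratic forms.

\noindent
2) The same argument gives the three companion results \cite[Theorems 2--4]{SDB}, under nondegeneracy hypotheses that are not printed in their statements. Section~\ref{sec:examples} shows that these hypotheses cannot be dropped.

\paragraph*{Notation}
For $P\succ0$ we write $\|v\|_P=(v^\top Pv)^{1/2}$, and $\|v\|$ is the Euclidean norm. We set $\langle M\rangle=M+M^\top$. The vector $[x;w]$ stacks $x$ above $w$, and $D\Psi$ is the Jacobian of $\Psi$. An inequality between quadratic forms is meant at every point unless a set is specified.

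\section{PRELIMINARIES}

\subsection{Lur'e Systems and Contractivity}

Consider the plant $\dot x=Ax+B_\Psi\Psi(Cx)+Bu$ with controller $u=Kx+K_\Psi\Psi(Cx)$, where $x\in\R^{n_x}$ and $\Psi\colon\R^{n_y}\to\R^{n_\Psi}$. With $\Acl=A+BK$ and $\Bcl=B_\Psi+BK_\Psi$, the closed loop and its discrete-time counterpart are
\begin{align}
\dot x&=\Acl x+\Bcl\Psi(Cx),\label{ct}\\
x^+&=\Acl x+\Bcl\Psi(Cx).\label{dt}
\end{align}
Throughout, we fix a rate $\eta>0$ for \eqref{ct} and a factor $0<\eta<1$ for \eqref{dt}. For two solutions, let $\Delta x$ be the difference of the states and $\Delta\Psi$ the difference of the values of $\Psi(Cx)$.

\begin{definition}[Contractivity over a class]
Let $P\succ0$ and let $\mathcal N$ be a class of nonlinearities. System \eqref{ct} is \emph{$P$-contracting over $\mathcal N$} if $e^{\eta t}\|\Delta x(t)\|_P$ is nonincreasing in $t$ for every $\Psi\in\mathcal N$ and every two solutions. For \eqref{dt}, the requirement is $\|\Delta x^+\|_P\le\eta\|\Delta x\|_P$.
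\end{definition}

\subsection{Classes of Nonlinearities}

In the next definitions, $v=y^{(1)}-y^{(2)}$ and $w=\Psi(y^{(1)})-\Psi(y^{(2)})$.

\begin{definition}[Lipschitz class]
Fix $\rho>0$ and $\Theta_y,\Theta_\Psi\succ0$. The class $\mathcal L$ consists of the maps with $\|w\|_{\Theta_\Psi}\le\rho\|v\|_{\Theta_y}$ for all $y^{(1)},y^{(2)}$.
\end{definition}

\begin{definition}[Sector classes]
Fix $\Gamma\in\R^{n_\Psi\times n_y}$ and $\Theta\succ0$. The incrementally sector bounded class $\mathcal S$ consists of the maps with $w^\top\Theta(w-\Gamma v)\le0$ for all $y^{(1)},y^{(2)}$. The differentially sector bounded class $\mathcal D$ consists of the differentiable maps with $\langle D\Psi^\top\Theta(D\Psi-\Gamma)\rangle\preceq0$ everywhere.
\end{definition}

\begin{definition}[Monotone class]
For $n_y=n_\Psi$ and $\Gamma\succ0$, the class $\mathcal M$ consists of the differentiable maps whose Jacobian is symmetric and satisfies $0\preceq D\Psi\preceq\Gamma$ everywhere.
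\end{definition}

\section{MAIN RESULTS}

The theorems are numbered as in \cite{SDB}. In each of them, statement 2) is written in the design variables
\[
W=P^{-1},\qquad Z=KW,\qquad\text{so that}\quad AW+BZ=\Acl W .
\]

\subsection{Lipschitz nonlinearities}

\begin{theorem}[Continuous time, Lipschitz class]\label{thm1}
Suppose $\Bcl\neq0$ and $C\neq0$. The following are equivalent.
\begin{enumerate}
\item[1)] For some $P\succ0$,
\begin{equation}\label{lmi1}
\begin{bmatrix}\langle P\Acl\rangle+2\eta P+\rho^2C^\top\Theta_yC&P\Bcl\\ \Bcl^\top P&-\Theta_\Psi\end{bmatrix}\preceq0 .
\end{equation}
\item[2)] For some $P\succ0$,
\begin{equation}\label{lmi2}
\begin{bmatrix}\langle AW+BZ\rangle+2\eta W&\Bcl&WC^\top\\ \Bcl^\top&-\Theta_\Psi&0\\ CW&0&-\rho^{-2}\Theta_y^{-1}\end{bmatrix}\preceq0 .
\end{equation}
\item[3)] For some $P\succ0$, system \eqref{ct} is $P$-contracting over $\mathcal L$.
\end{enumerate}
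\end{theorem}

Appendix~\ref{app:main} contains the proof.

\begin{theorem}[Discrete time, Lipschitz class]\label{thm2}
Suppose $\Bcl\neq0$ and $C\neq0$. The following are equivalent.
\begin{enumerate}
\item[1)] For some $P\succ0$,
\[
\begin{bmatrix}\Acl^\top P\Acl-\eta^2P+\rho^2C^\top\Theta_yC&\Acl^\top P\Bcl\\ \Bcl^\top P\Acl&\Bcl^\top P\Bcl-\Theta_\Psi\end{bmatrix}\preceq0 .
\]
\item[2)] For some $P\succ0$,
\[
\begin{bmatrix}-\eta^2W&0&WC^\top&(AW+BZ)^\top\\ 0&-\Theta_\Psi&0&\Bcl^\top\\ CW&0&-\rho^{-2}\Theta_y^{-1}&0\\ AW+BZ&\Bcl&0&-W\end{bmatrix}\preceq0 .
\]
\item[3)] For some $P\succ0$, system \eqref{dt} is $P$-contracting over $\mathcal L$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:dt} contains the proof.

\subsection{Sector bounded and monotone nonlinearities}

Let $G=C^\top\Gamma^\top\Theta$.

\begin{theorem}[Continuous time, sector and monotone classes]\label{thm3}
Suppose $\Bcl\neq0$ and $\Gamma C\neq0$. The following are equivalent.
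\begin{enumerate}
\item[1)] For some $P\succ0$,
\[
\begin{bmatrix}\langle P\Acl\rangle+2\eta P&P\Bcl+G\\ \Bcl^\top P+G^\top&-2\Theta\end{bmatrix}\preceq0 .
\]
\item[2)] For some $P\succ0$,
\[
\begin{bmatrix}\langle AW+BZ\rangle+2\eta W&\Bcl+WG\\ (\Bcl+WG)^\top&-2\Theta\end{bmatrix}\preceq0 .
\]
\item[3)] For some $P\succ0$, system \eqref{ct} is $P$-contracting over $\mathcal S$.
\item[4)] For some $P\succ0$, system \eqref{ct} is $P$-contracting over $\mathcal D$.
\end{enumerate}
If $n_y=n_\Psi$, $\Gamma\succ0$, and $\Theta=\Gamma^{-1}$, they are also equivalent to:
\begin{enumerate}
\item[5)] For some $P\succ0$, system \eqref{ct} is $P$-contracting over $\mathcal M$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Discrete time, sector and monotone classes]\label{thm4}
Suppose $\Bcl\neq0$ and $\Gamma C\neq0$. Theorem~\ref{thm3} holds for system \eqref{dt} when the inequalities in 1) and 2) are replaced, respectively, by
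\[
\begin{bmatrix}\Acl^\top P\Acl-\eta^2P&\Acl^\top P\Bcl+G\\ \Bcl^\top P\Acl+G^\top&\Bcl^\top P\Bcl-2\Theta\end{bmatrix}\preceq0,
\qquad
\begin{bmatrix}-\eta^2W&WG&(AW+BZ)^\top\\ G^\top W&-2\Theta&\Bcl^\top\\ AW+BZ&\Bcl&-W\end{bmatrix}\preceq0 .
\]
\end{theorem}

Appendix~\ref{app:sector} proves both theorems. When $C$ has full row rank, as in \cite{SDB}, the hypothesis $\Gamma C\neq0$ just says $\Gamma\neq0$.

\subsection{Comparison with proofs in the literature}

Necessity involves two quadratic forms in the increment $[\Delta x;\Delta\Psi]$: the dissipation $f$ and the slack $g$ in the constraint on $\Psi$. One must show that admissible increments are realized by nonlinearities in the class, and then find a multiplier $\lambda>0$ with $f\ge\lambda g$.

\emph{1) Finding the multiplier.}
Here \cite{SDB,SB} cite the S-lemma. Its classical proof \cite{Ya} applies a separation theorem to the joint range of $(f,g)$, which is convex by Dines' theorem \cite{Di}. Other proofs pass to a semidefinite relaxation and return to vectors \cite{BN,SZ}, use Yuan's alternative \cite{Yu}, or develop a dual cone calculus \cite{Ha}. Theorem~\ref{thm1} can also be reduced to the nonstrict form of Petersen's lemma \cite{Pe}, \cite[Fact 2]{BDT}, or to \cite[Corollary 4.1]{Per}, which is proved with a rank bound and a minimax theorem. The most elementary earlier route that we know is a two-point form of the decomposition in \cite{SZ}. It joins a point with $g>0$ to a point with $g<0$, solves for the two zeros of $g$ on that line, and combines the values of $f$ there to compare the ratios $f/g$ on the two sides of the cone $g=0$.

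Step 2 of Appendix~\ref{app:main} does this work in one paragraph, and so is itself a proof of the homogeneous S-lemma. It uses no separation, relaxation, or root finding, and it does not treat the regions $g=0$ and $g<0$ separately. Its cost is one minimization and one monotone limit.

\emph{2) Realizing the increments.}
This is asserted without a construction in \cite{SDB}, and it is a hypothesis on the closed cone $g\ge0$ in \cite[Lemma 2]{SB}. For gradient nonlinearities, \cite{SB} verifies the hypothesis through an interpolation theorem from \cite{BHG}. We need only the open cone $g>0$, where one rank-one formula works with no exceptional cases. In the monotone case the formula gives a symmetric matrix, which is what the implication 5)$\Rightarrow$1) requires.

\emph{3) Borrowed ideas.}
The Schur complement computation, the sufficiency argument, and the final rescaling of $P$ follow \cite{SDB}. Rank-one test maps are standard in robust control; see \cite{Pe}. Reading a multiplier off a constrained minimum is Rayleigh's principle, and it is close to the optimality conditions for trust region problems \cite{Mo}. Adding $\varepsilon\|z\|^2$ to force attainment is a common device, used for example in \cite[Proposition 3.2]{Per}. So is the second-derivative test at an interior zero of a nonnegative quadratic, used for example in \cite[Section 2.2]{ZOY}. Our contribution is to combine these into a complete proof. We know of no earlier appearance of Step 2, although so short an argument may be folklore.

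\section{EXAMPLES}\label{sec:examples}

In this section all quantities are scalars, and $C=\rho=\Theta_y=\Theta_\Psi=\Theta=1$.

\emph{1) The role of the penalty.}
In Theorem~\ref{thm1}, take $\Acl=-1-\eta$ and $\Bcl=P=1$. In the coordinates $a=x-w$ and $b=x+w$, the forms \eqref{forms} below are $f_P=a^2+ab$ and $g=ab$. On $g=1$ the infimum of $f_P$ is $1$, and it is not attained. After adding $\varepsilon(x^2+w^2)$, the minimum is attained and equals $\lambda_\varepsilon=1+\sqrt{\varepsilon(2+\varepsilon)}$. The form \eqref{h} is then the square
\[
h_\varepsilon=\Bigl(\sqrt{1+\varepsilon/2}\;a-\sqrt{\varepsilon/2}\;b\Bigr)^2 .
\]
Its limit is $f_P-g=a^2\ge0$, which is \eqref{lmi1}.

\emph{2) The role of the nondegeneracy hypotheses.}
The statements of \cite[Theorems 2--4]{SDB} omit $\Bcl\neq0$, although their proofs use it. The last two also omit $\Gamma\neq0$. Take $\Acl=-\eta$ in continuous time and $\Acl=\eta$ in discrete time.

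If $\Bcl=0$ and $\Gamma=1$, statement 3) holds in each theorem. Statement 1) fails, because its matrix has upper-left entry $1$ in the Lipschitz case and first row $(0,1)$ in the sector case.

If $\Bcl=1$ and $\Gamma=0$, then $\mathcal S$ consists of the constant maps, so 3) holds in Theorems~\ref{thm3} and~\ref{thm4}. Statement 1) fails again, because its matrix has first row $(0,P)$ or $(0,\eta P)$.

\section{CONCLUSION}

For nondegenerate Lur'e systems, the exactness of the contractivity LMIs follows from a rank-one test map and the second-derivative test. The minimization argument is the same in continuous and discrete time and for all the classes considered. The proof also shows that a weighted Euclidean norm which certifies contraction for the linear maps of rank at most one in such a class certifies it for the whole class.

\appendix
\section*{APPENDIX}

\section{PROOF OF THEOREM \ref{thm1}}\label{app:main}

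For $z=[x;w]\in\R^{n_x+n_\Psi}$, define the quadratic forms
\begin{equation}\label{forms}
f_P(z)=-2x^\top P(\Acl x+\Bcl w)-2\eta\|x\|_P^2,\qquad
g(z)=\rho^2\|Cx\|_{\Theta_y}^2-\|w\|_{\Theta_\Psi}^2 .
\end{equation}
Inequality \eqref{lmi1} says exactly that $f_P\ge g$. Along any two solutions of \eqref{ct},
\begin{equation}\label{energy}
\frac{d}{dt}\Bigl(e^{2\eta t}\|\Delta x\|_P^2\Bigr)=-e^{2\eta t}f_P([\Delta x;\Delta\Psi]).
\end{equation}

\medskip\noindent
\textbf{1)$\Leftrightarrow$2).} The last diagonal block of \eqref{lmi2} is negative definite. Its Schur complement is the matrix in \eqref{lmi1} multiplied on both sides by $\mathrm{diag}[W,I]$.

\medskip\noindent
\textbf{1)$\Rightarrow$3).} For $\Psi\in\mathcal L$ we have $f_P\ge g\ge0$ at $[\Delta x;\Delta\Psi]$, so \eqref{energy} is nonpositive.

\medskip\noindent
\textbf{3)$\Rightarrow$1).} Let $P$ be as in 3).

\smallskip
\emph{Step 1: $f_P\ge0$ on the open cone $\{g>0\}$.}
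If $g([x;w])>0$, then $\|w\|_{\Theta_\Psi}<\rho\|Cx\|_{\Theta_y}$. Hence the linear map
\[
\Psi(y)=\frac{(Cx)^\top\Theta_y\,y}{\|Cx\|_{\Theta_y}^2}\;w
\]
is well defined, sends $Cx$ to $w$, and belongs to $\mathcal L$ by the Cauchy--Schwarz inequality. Evaluating \eqref{energy} at $t=0$, for the solutions starting at $x$ and at $0$, gives $f_P([x;w])\ge0$.

\smallskip
\emph{Step 2: $f_P\ge\lambda g$ for some $\lambda\ge0$.}
The set $\{g=1\}$ is closed, and it is nonempty because $\rho C\neq0$. Let $\varepsilon>0$. On this set, $f_P(z)+\varepsilon\|z\|^2$ is at least $\varepsilon\|z\|^2$ by Step 1, so it attains a minimum $\lambda_\varepsilon\ge0$ at some point $z_\varepsilon$. By homogeneity, the quadratic form
\begin{equation}\label{h}
h_\varepsilon(z)=f_P(z)+\varepsilon\|z\|^2-\lambda_\varepsilon g(z)
\end{equation}
is nonnegative on the open set $\{g>0\}$, and it vanishes at the point $z_\varepsilon$ of that set. Therefore, for every vector $\zeta$ and all small $s\neq0$,
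\[
0\le h_\varepsilon(z_\varepsilon+s\zeta)+h_\varepsilon(z_\varepsilon-s\zeta)=2s^2h_\varepsilon(\zeta).
\]
Thus $h_\varepsilon\ge0$ everywhere. As $\varepsilon\downarrow0$, the minima $\lambda_\varepsilon$ decrease to some $\lambda\ge0$, and we obtain $f_P\ge\lambda g$.

\smallskip
\emph{Step 3: rescaling.}
Since $P\Bcl\neq0$, for a suitable $x$ the function $w\mapsto f_P([x;w])$ is affine and nonconstant. So $f_P$ takes a negative value, which rules out $\lambda=0$. Then $f_{P/\lambda}=f_P/\lambda\ge g$, that is, $P/\lambda$ satisfies \eqref{lmi1}.\qed

\section{PROOF OF THEOREM \ref{thm2}}\label{app:dt}

Keep $g$, and replace $f_P$ and \eqref{energy} by
\begin{equation}\label{fdt}
f_P(z)=\eta^2\|x\|_P^2-\|\Acl x+\Bcl w\|_P^2,\qquad
\|\Delta x^+\|_P^2-\eta^2\|\Delta x\|_P^2=-f_P([\Delta x;\Delta\Psi]).
\end{equation}
The inequality in 1) again says $f_P\ge g$. In 2), the Schur complement of the last two diagonal blocks is the matrix in 1) multiplied on both sides by $\mathrm{diag}[W,I]$, so 1)$\Leftrightarrow$2). The implication 1)$\Rightarrow$3) and Steps 1 and 2 carry over with \eqref{fdt} in place of \eqref{energy}. In Step 3, the negative value is $f_P([0;w])=-\|\Bcl w\|_P^2$, for any $w$ with $\Bcl w\neq0$.\qed

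\section{PROOF OF THEOREMS \ref{thm3} AND \ref{thm4}}\label{app:sector}

Take $f_P$ from \eqref{forms} in continuous time and from \eqref{fdt} in discrete time, and set
\[
g(z)=2w^\top\Theta(\Gamma Cx-w).
\]
The inequality in 1) says $f_P\ge g$. Multiplying its matrix on both sides by $\mathrm{diag}[W,I]$ gives the matrix in 2) for Theorem~\ref{thm3}, and the Schur complement of the block $-W$ in 2) for Theorem~\ref{thm4}. Thus 1)$\Leftrightarrow$2). Increments of maps in $\mathcal S$ satisfy $g\ge0$, so 1)$\Rightarrow$3) follows as before.

\medskip\noindent
\textbf{3)$\Rightarrow$4).} We show $\mathcal D\subseteq\mathcal S$. Completing the square gives
\[
w^\top\Theta(w-\Gamma v)\le0\iff\|w-\tfrac12\Gamma v\|_\Theta\le\|\tfrac12\Gamma v\|_\Theta .
\]
For $\Psi\in\mathcal D$, the curve $t\mapsto\Psi(y+tv)-\frac t2\Gamma v$ therefore has speed at most $\|\frac12\Gamma v\|_\Theta$ in the norm $\|\cdot\|_\Theta$. The mean value inequality on $[0,1]$ gives the displayed condition for $w=\Psi(y+v)-\Psi(y)$.

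\medskip\noindent
\textbf{4)$\Rightarrow$1).} If $g([x;w])>0$, then $c:=w^\top\Theta\Gamma Cx>\|w\|_\Theta^2\ge0$. Put
\begin{equation}\label{J}
J=\frac{ww^\top\Theta\Gamma}{c},\qquad\text{so that}\quad JCx=w .
\end{equation}
For any $v$ we have $Jv=sw$ with $s=w^\top\Theta\Gamma v/c$, and hence
\[
(Jv)^\top\Theta(Jv-\Gamma v)=s^2\bigl(\|w\|_\Theta^2-c\bigr)\le0 .
\]
So $\Psi(y)=Jy$ belongs to $\mathcal D$ and serves as the test map in Step 1. The set $\{g=1\}$ is nonempty, because $g([x;\frac12\Gamma Cx])=\frac12\|\Gamma Cx\|_\Theta^2$ and $\Gamma C\neq0$. Steps 2 and 3 now apply as in Appendices~\ref{app:main} and~\ref{app:dt}.

\medskip
For the rest of the proof, let $\Gamma\succ0$ and $\Theta=\Gamma^{-1}$.

\medskip\noindent
\textbf{4)$\Rightarrow$5).} For $\Psi\in\mathcal M$, the symmetric matrix $S=\Gamma^{-1/2}D\Psi\,\Gamma^{-1/2}$ has its spectrum in $[0,1]$. Hence $D\Psi^\top\Gamma^{-1}(D\Psi-\Gamma)=\Gamma^{1/2}(S^2-S)\Gamma^{1/2}\preceq0$, and $\mathcal M\subseteq\mathcal D$.

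\medskip\noindent
\textbf{5)$\Rightarrow$1).} The matrix \eqref{J} is now $J=ww^\top/c$, which is symmetric and positive semidefinite. Also $J\preceq\Gamma$, because $(w^\top v)^2\le\|w\|_{\Gamma^{-1}}^2\|v\|_\Gamma^2\le c\|v\|_\Gamma^2$. All the test maps used for 4)$\Rightarrow$1) thus belong to $\mathcal M$, and that argument applies unchanged.\qed

\end{document}
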